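\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bo}{\mathbf o}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\tol}{{\sf tol}}
\newcommand{\betaa}{\beta^{\rm BB1}}
\newcommand{\betab}{\beta^{\rm BB2}}

\title{Sweeping the spectrum of a slowly varying Hessian:\\
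gradient methods with complexity exponent arbitrarily close to $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a convex quadratic with condition number $\kappa$, well-chosen stepsizes reduce the iteration count of the gradient method from order $\kappa$ to order $\sqrt\kappa$. We show that almost all of this gain survives a slowly varying Hessian. For every $p>1/2$ there is a small $\delta>0$, independent of $\kappa$ and of the dimension, such that $O(\kappa^p)$ prescribed gradient steps halve the error for every smooth strongly convex function whose Hessians agree up to a factor $1+\delta$. The Hessians need not commute. If they agree in this sense only at distances up to $r$, a restarted version reduces the gradient by a factor $\tol$ in $O(\kappa^p\,(R/r+\log(2/\tol)))$ steps, where $R$ is the radius of the initial level set. This version takes its scale from the short Barzilai--Borwein step, needs no problem constants, and applies for instance to regularized logistic regression. No momentum is used, and no exponent below $1/2$ is possible. The proof relies on a link between the negative targets of harmonic stepsizes and Moreau envelopes.
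\end{abstract}

\section{Introduction}
This paper concerns the problem
\[
\min_{\bx\in\R^n} f(\bx),
\]
where $f$ is convex and twice continuously differentiable and has a minimizer $\bx^*$, and its solution by the gradient method
\begin{equation}\label{gm}
\bx_{k+1}=\bx_k-\beta_k\,\bg_k,\qquad \bg_k=\nabla f(\bx_k),\qquad \beta_k>0.
\end{equation}
Our main case is
\begin{equation}\label{muL}
\mu I\preceq\nabla^2f(\bx)\preceq LI\quad\text{for all }\bx,\qquad \mu>0,\qquad \kappa=L/\mu .
\end{equation}
Let $\bs$ and $\by$ be the changes in the iterate and in the gradient during one step. The two Barzilai--Borwein (BB) stepsizes \cite{bb} and the harmonic stepsize with target $\tau$ of Ferrandi, Hochstenbach, and Kreji\'c \cite{fhk} are
\[
\betaa=\frac{\bs^T\bs}{\by^T\bs},\qquad
\betab=\frac{\by^T\bs}{\by^T\by},\qquad
\beta(\tau)=\frac{\bs^T(\by-\tau\bs)}{\by^T(\by-\tau\bs)}.
\]

The usual explanation for the success of such rules is that the inverse stepsizes \emph{sweep the spectrum} of the Hessian; see \cite{dsrtz} and \cite[Sec.~7.1]{fhk}. For a quadratic, an ideal sweep halves the error in $O(\sqrt\kappa)$ steps \cite{young}, and in large dimension no first-order method does better \cite{ny}. For other functions, each step sees a different average Hessian. In the experiments of \cite{fhk}, the rules that are clearly best on quadratics lose much of their lead on general functions, and the changing Hessian is offered there as a possible reason. On the full class \eqref{muL}, prescribed stepsizes indeed cannot beat the ``silver'' order $\kappa^{0.786\ldots}$ \cite{silver,liuye,jeonghong}.

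We therefore ask whether sweeping still works when the Hessian moves by a fixed relative amount. A step-by-step comparison with a quadratic does not answer this. If two Hessians agree up to a factor $1+\delta$, the corresponding iteration matrices for a stepsize $1/\mu$ may differ by order $\delta\kappa$ in norm, and they need not share any eigenvector. Nevertheless, the answer is positive.

\begin{theorem}\label{thm:main}
For every $p>\frac12$ there are $\delta>0$ and $C>0$, depending only on $p$, with the following property. For all $0<\mu\le L$ there is a list of at most $C\kappa^p$ positive stepsizes, depending only on $p$, $\mu$, and $L$, for which \eqref{gm} at least halves the distance to $\bx^*$. This holds in every dimension, from every starting point, and for every $f\in C^2(\R^n)$ that satisfies \eqref{muL} and
\begin{equation}\label{comp}
\nabla^2f(\bx')\preceq(1+\delta)\,\nabla^2f(\bx)\qquad\text{for all }\bx,\bx'.
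\end{equation}
\end{theorem}

For example, \eqref{comp} holds for $f(\bx)=\sum_j f_j(\mathbf a_j^T\bx)$ with $1\le f_j''\le1+\delta$, whatever the vectors $\mathbf a_j$ are. Since $\delta$ does not depend on $\kappa$, the result can also be applied ball by ball to functions that are far from quadratic. Let
\[
R=\max\{\|\bx-\bx^*\| : f(\bx)\le f(\bx_0)\},
\]
and let $r\in(0,\infty]$ be such that
\begin{equation}\label{radius}
(1-\delta)\nabla^2f(\bx)\preceq\nabla^2f(\bx')\preceq(1+\delta)\nabla^2f(\bx)
\quad\text{if } f(\bx)\le f(\bx_0)\text{ and }\|\bx'-\bx\|\le r.
\end{equation}
If the Hessian is everywhere symmetric positive definite (SPD), the level set is compact and such an $r$ exists. The ratio $R/r$ measures the nonlinearity, and it may be taken to be zero for quadratics.

\begin{theorem}\label{thm:global}
For every $p>\frac12$ there are parameters $m,\theta$ of Algorithm~\ref{alg} and constants $\delta,C>0$, all depending only on $p$, such that the following holds. Let $f\in C^2(\R^n)$ have a minimizer and satisfy $0\prec\nabla^2f\preceq LI$ and \eqref{radius}. Let the initial stepsize satisfy $\beta_0\ge\theta/L$, and put $k_0=1+\log_2(L\beta_0/\theta)$. Count all gradient steps, including those discarded at restarts.
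\begin{enumerate}
\item[(i)] Under \eqref{muL}, for $0<\tol<1$, a point with $\|\nabla f(\bx)\|\le\tol\cdot\|\bg_0\|$ is found within
\[
k_0+C\min\Big\{\kappa^p\Big(\frac Rr+\log\frac2{\tol}\Big),\ \ \kappa\log\frac{2\kappa}{\tol}\Big\}\quad\text{steps.}
\]
\item[(ii)] For $0<\varepsilon\le LR^2$, a point with $f(\bx)-f(\bx^*)\le\varepsilon$ is found within
$k_0+C\,(1+R/r)\,(LR^2/\varepsilon)^p$ steps.
\end{enumerate}
\end{theorem}

The algorithm uses none of $\mu$, $L$, $r$, and $R$. One may take $\beta_0=\theta\betab$ from any trial step, and then $k_0\le1+\log_2\kappa$ in (i). The steps that it keeps form a sequence \eqref{gm}.

If $|D^3f(\bx)[\bu,\bv,\bv]|\le\Lambda\,\|\bu\|\,\bv^T\nabla^2f(\bx)\bv$ for all $\bx,\bu,\bv$ (cf.~\cite{bach}), integration along a segment gives \eqref{radius} with $r=\Lambda^{-1}\log(1+\delta)$. For logistic regression with data vectors in the unit ball and any SPD quadratic regularizer we have $\Lambda=1$, so that $O(\kappa^p(R+\log(2/\tol)))$ steps suffice. We know of no earlier result on \eqref{gm} with exponents arbitrarily close to $\frac12$ for these classes.

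Section~\ref{sec:env} relates negative targets to Moreau envelopes. In Section~\ref{sec:sweep} we define the stepsizes, derive their scalar properties, and discuss earlier work. Theorem~\ref{thm:main} is proved in Section~\ref{sec:conv} and Theorem~\ref{thm:global} in Section~\ref{sec:gen}. Section~\ref{sec:concl} gives conclusions and limitations.

\section{Negative targets and Moreau envelopes}\label{sec:env}
We recall some standard facts \cite{moreau,rock}. For $T>0$, the map $\bx\mapsto\bz=\bx+T\nabla f(\bx)$ is a bijection of $\R^n$. Its inverse $J_T$ is the proximal map, and we write
\[
G_T(\bz)=\bz-J_T(\bz)=T\,\nabla f(J_T(\bz)).
\]
Both $J_T$ and $G_T$ are nonexpansive, and $G_T/T$ is the gradient of the Moreau envelope $f_T(\bz)=\min_\bx \{f(\bx)+\|\bx-\bz\|^2/(2T)\}$. For $T<T'$,
\begin{equation}\label{Gfacts}
\|G_T(\bx)\|\le\|G_{T'}(\bx)\|\le\tfrac{T'}T\,\|G_T(\bx)\|,\qquad
\|G_T(\bx)\|\le\min\{T\|\nabla f(\bx)\|,\ \|\bx-\bx^*\|\}.
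\end{equation}
Indeed, with $a=\|G_T(\bx)\|$ and $a'=\|G_{T'}(\bx)\|$, the monotonicity of $\nabla f$ and the Cauchy--Schwarz inequality give $(a-a')(a/T-a'/T')\le0$, which yields the first pair of inequalities. The second pair follows from nonexpansiveness, because $\bx=J_T(\bx+T\nabla f(\bx))$ and $G_T(\bx^*)=\mathbf 0$.

In \cite[Sec.~3.5]{fhk}, a negative target is interpreted as a regularization of the Hessian. This has an exact nonlinear counterpart. A secant pair $(\bs,\by)$ of $f$ corresponds to the secant pair $(\bs+T\by,\by)$ of $f_T$, and
\[
\beta(-1/T)+T=\frac{\|\bs+T\by\|^2}{\by^T(\bs+T\by)},\qquad
\bx-\beta\,\nabla f(\bx)=\bz-(\beta+T)\,\nabla f_T(\bz).
\]
So the harmonic step with target $-1/T$, taken from $\bx$, is a BB1 step for $f_T$ taken from $\bz$. This suggests studying long steps on the envelopes that belong to a sequence of negative targets. The benefit is that $f_T$ has curvature at most $1/T$, while its relative nonlinearity is no larger than that of $f$.

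\begin{assumption}\label{ass}
The set $\cU\subseteq\R^n$ is convex, $A$ is SPD, $0\le\delta\le\frac12$, and $(1-\delta)A\preceq\nabla^2f(\bx)\preceq(1+\delta)A$ for all $\bx\in\cU$.
\end{assumption}

\begin{proposition}\label{prop:env}
Under Assumption~\ref{ass}, let $M=A\,(A-\tau I)^{-1}$ with $\tau=-1/T$. If $J_T(\bw)$ and $J_T(\bv)$ lie in $\cU$, then
\[
\big\|M^{-1/2}\big(G_T(\bw)-G_T(\bv)-M(\bw-\bv)\big)\big\|\le\delta\,\|M^{1/2}(\bw-\bv)\|.
\]
\end{proposition}
\begin{proof}
Let $\bs=J_T(\bw)-J_T(\bv)$, and let $B$ be the average Hessian on the segment between these two points. Then $\bw-\bv=(I+TB)\bs$ and $G_T(\bw)-G_T(\bv)=TB\bs=M_B(\bw-\bv)$, where $M_B=I-(I+TB)^{-1}$. The map $B\mapsto M_B$ preserves the positive semidefinite order. Hence
\[
(1-\delta)M\preceq M_{(1-\delta)A}\preceq M_B\preceq M_{(1+\delta)A}\preceq(1+\delta)M,
\]
where the outer inequalities are scalar inequalities for the eigenvalues of $A$. It follows that $\|M^{-1/2}(M_B-M)M^{-1/2}\|\le\delta$.
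\end{proof}

\section{A family of sweeps}\label{sec:sweep}
Fix an odd integer $m\ge3$. Let $h_1\le\dots\le h_{m-1}$ be the positive numbers $\cot^2(j\pi/m)$, $j=1,\dots,m-1$, in increasing order, and put
\[
Q=\frac{m^2+2}3,\qquad p_m=\frac{\log m}{\log Q}.
\]
Then $Q>m$ and $p_m\to\frac12$ as $m\to\infty$. For instance, $p_5\approx0.732$ and $p_{101}\approx0.568$. Given a \emph{base stepsize} $\beta>0$, let $T_i=Q^i\beta$. The \emph{sweep of level $i$} is the list of stepsizes defined by
\begin{equation}\label{sweep}
\cS_0=(\beta),\qquad
\cS_{i+1}=(\cS_i,\ h_1T_i,\ \cS_i,\ h_2T_i,\ \dots,\ h_{m-1}T_i,\ \cS_i).
\end{equation}
The list $\cS_i$ has $2m^i-1$ entries, and $m^i=(T_i/\beta)^{p_m}$. The copies of $\cS_0$ in it are called \emph{base steps}. The target that belongs to level $i$ is $-1/T_i$.

\subsection{Properties of the sweeps}
For $t\ge0$ and $0\le k\le m-1$, define
\[
F_k(t)=\prod_{j=1}^k\frac{1-h_jt}{1+t},\qquad F=F_{m-1},\qquad H(t)=\frac{1+Qt}{1+t}\,F(t).
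\]

\begin{lemma}\label{lem:fejer}
\begin{enumerate}
\item[(i)] $m+\sum_jh_j=Q$. Consequently, the entries of $\cS_i$ add up to $T_i$.
\item[(ii)] $0\le F\le H\le1$, and $H(t)\le\frac23$ for $t\ge1$.
\item[(iii)] For $k\ge1$ we have $|F_k|\le1$, and $|F_k(t)|\le\frac12$ for $t\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $t=\tan^2\varphi$ with $0\le\varphi<\pi/2$, and $v=\sin^2\varphi$. The $j$th factor of $F$ is $1-(1+h_j)v$. Since $m$ is odd, $\sin m\varphi/(m\sin\varphi)$ is a polynomial of degree $(m-1)/2$ in $v$. It has value $1$ at $v=0$, and its zeros are the numbers $\sin^2(j\pi/m)$. Therefore $F$ is the normalized Fej\'er kernel,
\[
F(t)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2 .
\]
Comparing the terms of order $\varphi^2$ gives $\sum_j(1+h_j)=(m^2-1)/3=Q-1$, which is (i).

We have $H=(1+(Q-1)v)F\ge F\ge0$. For $\varphi\le\pi/m$, all factors of $F$ are nonnegative, so $F\le e^{-(Q-1)v}$ and $H\le1$. For every $\varphi>0$ we also have $F\le1/(m^2v)$ and $H\le1/(m^2v)+\frac13$. Now $m^2v\ge4$ if $\varphi\ge\pi/m$, and also if $t\ge1$. This proves (ii).

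The factors $1-(1+h_j)v$ are at most $1$ and nonincreasing in $j$. So $|F_k|$ is first nonincreasing and then nondecreasing in $k$, and $|F_k|\le\max\{|F_1|,F\}$. Since $h_1=\tan^2(\pi/(2m))\le\frac13$, we have $-\frac13\le F_1\le1-v$. For $t\ge1$ we have $v\ge\frac12$ and $F\le\frac14$, and (iii) follows.
\end{proof}

We will compare a sweep with a linear model in which each base step is replaced by a proximal step. The model multiplies an error component with eigenvalue $\lambda>0$ by $P_i(\lambda)$, where
\[
P_0=\frac1{1+\beta\lambda},\qquad P_{i+1}=P_i^m\,\prod_{j=1}^{m-1}(1-h_jT_i\lambda).
\]
With $t=T_i\lambda$, we also introduce the following functions of $\lambda$:
\[
M_i=\frac t{1+t},\qquad \rho_i=(1+t)\,P_i,\qquad \psi_i=\frac{1-\rho_i}{M_i}.
\]

\begin{lemma}\label{lem:rho}
For all $i\ge0$ and $\lambda>0$, with $t=T_i\lambda$,
\[
0\le\rho_i\le1,\qquad P_i\ge1-t,\qquad 0\le\psi_i\le2,\qquad (1-M_i)\,\psi_i\le1.
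\]
If $t\ge1$, then $\rho_{i+\nu}(\lambda)\le(2/3)^{m^{\nu-1}}$ for all $\nu\ge1$.
\end{lemma}
\begin{proof}
We have $\rho_0=1$ and $\rho_{i+1}=\rho_i^m\,H(T_i\lambda)$, so the first and last claims follow from Lemma~\ref{lem:fejer}(ii). Each entry $b$ of $\cS_i$ contributes a factor in $[1-b\lambda,1]$ to $P_i$, and the entries add up to $T_i$. This gives $P_i\ge1-t$ for $t\le1$; for $t>1$ we use $P_i\ge0$. Hence $0\le1-\rho_i\le\min\{1,t^2\}$, which implies the two bounds involving $\psi_i$.
\end{proof}

\subsection{Sensitivity of a sweep to errors at a lower level}
Fix $i\ge0$ and $d\ge1$, and let $N=m^d$, $q=Q^d$, and $t=T_i\lambda$. The sweep $\cS_{i+d}$ consists of $N$ copies of $\cS_i$, separated by stepsizes $a_1T_i,\dots,a_{N-1}T_i$ with $0<a_j\le q$. In the linear model, the parts before and after the $j$th copy act by
\begin{equation}\label{pisigma}
\pi_j=\prod_{l=1}^{j-1}\big[(1-a_lt)P_i\big],\qquad
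\sigma_j=\prod_{l=j}^{N-1}\big[(1-a_lt)P_i\big].
\end{equation}
The change of target from level $i$ to level $i+d$ is described by
\[
\omega=\frac{M_i}{M_{i+d}}=\frac{1+qt}{q\,(1+t)}\le1 .
\]
The next lemma will show that errors made at level $i$ are damped when seen from level $i+d$.

\begin{lemma}\label{lem:sens}
There is a constant $C_m$, depending only on $m$, such that
\[
q\,\sum_{j=1}^N\ \sup_{\lambda>0}|\omega^{5/4}\pi_j|\ \sup_{\lambda>0}|\omega^{5/4}\sigma_j|\ \le\ C_m\,q^{-1/4}.
\]
\end{lemma}
\begin{proof}
Write $j-1=\sum_{\ell=0}^{d-1}c_\ell\,m^\ell$ in base $m$. The digits of $N-j$ are then $m-1-c_\ell$. By \eqref{sweep},
\[
\pi_j=\prod_{\ell=0}^{d-1}\rho_{i+\ell}^{\,c_\ell}\prod_{l\le c_\ell}\frac{1-h_lQ^\ell t}{1+Q^\ell t},\qquad
\sigma_j=\prod_{\ell=0}^{d-1}\rho_{i+\ell}^{\,m-1-c_\ell}\prod_{l>c_\ell}\frac{1-h_lQ^\ell t}{1+Q^\ell t}.
\]
Let $b$ and $b'$ be the positions of the leading nonzero digits of $j-1$ and $N-j$, with position $0$ for the number $0$. We claim that
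\begin{equation}\label{smooth}
|\omega^{5/4}\pi_j|\le C'Q^{-5b/4},\qquad |\omega^{5/4}\sigma_j|\le C'Q^{-5b'/4},
\end{equation}
where $C'\ge1$ depends only on $m$. We prove the first bound; the argument for the second is identical.

The case $j=1$ is trivial, so let $j\ge2$. Put $\bar t=\min\{t,1\}$, and let $\nu$ be the integer with $Q^\nu\le\max\{1,Q^b\bar t\}<Q^{\nu+1}$. Then $0\le\nu\le b$, and
\[
\omega\le q^{-1}+\bar t\le2\,Q^{\nu+1-b}.
\]
Since $h_l\le Q$, each fraction in $\pi_j$ has modulus at most $Q$. Its modulus is at most $1$ if $Q^{\ell+1}\bar t\le1$, which holds for $\ell\le b-\nu-2$. Only levels $\ell\le b$ occur, so the fractions together contribute at most $Q^{m(\nu+2)}$.

The remaining factors lie in $[0,1]$, and $\rho_{i+b}$ is among them. If $\nu\ge1$, then $T_{i+b-\nu}\lambda\ge1$, and Lemma~\ref{lem:rho} gives $\rho_{i+b}\le(2/3)^{m^{\nu-1}}$. This decay dominates any exponential in $\nu$, so \eqref{smooth} holds with
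\[
C'=\sup_{\nu\ge0}\ (2Q^{\nu+1})^{5/4}\,Q^{m(\nu+2)}\,(2/3)^{\lfloor m^{\nu-1}\rfloor}<\infty .
\]

For each $j$, at least one of $b$ and $b'$ equals $d-1$. Moreover, at most $m^{\ell+1}$ indices $j$ have $b=\ell$, and likewise for $b'$. The sum in the lemma is therefore at most
$2C'^2\,Q^{-5(d-1)/4}\sum_{\ell\ge0}m^{\ell+1}Q^{-5\ell/4}$.
This is a constant times $q^{-5/4}$, because $m<Q$.
\end{proof}

\subsection{Connections with other stepsizes}
The BB methods converge R-linearly on strictly convex quadratics \cite{dailiao}, and this is extended to a range of targets in \cite{fhk}. The worst-case factor of either BB rule is $(\kappa-1)/(\kappa+1)$ \cite{lisun,yangyuan}, and both rules can cycle on strongly convex functions \cite{bdh}. The order $\sqrt\kappa$ on quadratics goes back to the Chebyshev stepsizes of Young \cite{young}; see also \cite{pz}. Orderings of these stepsizes that are stable under additive errors are studied in \cite{lf,agz}.

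Beyond quadratics, Altschuler and Parrilo obtain the order $\sqrt\kappa$ asymptotically with random stepsizes for separable functions \cite{arcsine}. Wu, Marion, and Bartlett \cite{wmb} obtain it, up to logarithms, for regularized logistic regression with linearly separable data. For general smooth convex functions, the silver rate \cite{silver} is optimal among prescribed schedules \cite{liuye,jeonghong}. Improvements by adaptive policies are the subject of \cite{adaptive}, and unknown smoothness constants are considered in \cite{unknown}.

Several of our ingredients come from elsewhere. Recursions that put long steps between copies of a shorter schedule appear in \cite{silver,gsw,bsls} and in telescopic projective integration \cite{gk}. Treating an inner iteration as an inexact proximal step is classical \cite{rock,ss,catalyst}. Conditions such as \eqref{comp} and \eqref{radius} are known as Hessian stability \cite{ksj,ball}. The new part is the error estimate of Section~\ref{sec:conv}, which is uniform in the number of levels.

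\section{Convergence analysis}\label{sec:conv}
Assumption~\ref{ass} is in force in this section. A function of $\lambda$ applied to a vector stands for the corresponding function of $A$, so all these matrices commute. We write $J_i=J_{T_i}$ and $G_i=G_{T_i}$, and we use the weighted norms
\[
\|\bw\|_{+,i}=\|M_i^{1/4}\bw\|\ \le\ \|\bw\|\ \le\ \|M_i^{-1/4}\bw\|=\|\bw\|_{-,i}.
\]
Since $M_i\le1$, Proposition~\ref{prop:env} implies
\begin{equation}\label{lin}
\|G_i(\bw)-G_i(\bv)-M_i(\bw-\bv)\|_{-,i}\le\delta\,\|\bw-\bv\|_{+,i}
\qquad\text{if } J_i(\bw),\,J_i(\bv)\in\cU.
\end{equation}

\subsection{Assumptions on a run}
A \emph{run of level $i$} is the gradient iteration with the stepsizes $\cS_i$, from a point $\bx$ to a point $\bx^+$. We put
\begin{equation}\label{defect}
\bz=\bx^++T_i\nabla f(\bx^+),\qquad \bxi=\bz-\bx+\psi_i\,G_i(\bx),
\end{equation}
so that $\bx^+=J_i(\bz)$. The \emph{defect} $\bxi$ vanishes in the linear model. It is important that it is defined through the true nonlinear map $G_i$. We call the run \emph{$\eta$-accurate} if
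\[
J_i(\bx)\in\cU,\qquad \bx^+\in\cU,\qquad \|\bxi\|_{-,i}\le\eta\,\|G_i(\bx)\|_{+,i}.
\]

Given a safety factor $\theta>0$, a base step with secant pair $(\bs,\by)$ \emph{passes the test} if
\begin{equation}\label{test}
\beta\,\|\by\|^2\le\theta\,\bs^T\by,\qquad\text{that is,}\qquad \beta\le\theta\,\betab .
\end{equation}
If $\nabla^2f\preceq LI$, then $\|\by\|^2\le L\,\bs^T\by$, and every $\beta\le\theta/L$ passes. Let $\cB_i(\bx)$ be the closed ball with center $\bx$ and radius $16\,\|G_i(\bx)\|$. A run of level $i$ from $\bx$ is \emph{admissible} if $\cB_i(\bx)\subseteq\cU$ and all its base steps pass the test. Our aim is to show that admissible runs are accurate at every level.

\subsection{Bounds on the defect}
We start with a single step.

\begin{lemma}\label{lem:base}
If $\theta\le\frac18$, every admissible run of level $0$ is $3\sqrt\theta$-accurate.
\end{lemma}
\begin{proof}
We drop the index $0$. Since $\psi=0$, the defect is $\bxi=\bz-\bx=\beta\by$, and \eqref{test} reads $\|\bxi\|^2\le\theta\,\bs^T\bxi$. As $\bs+G(\bx)=J(\bz)-J(\bx)$, we obtain
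\begin{equation}\label{base}
\|\bs+G(\bx)\|\le\|\bxi\|\le\theta\,\|\bs\|,\qquad\text{and so}\qquad\|\bs\|\le2\,\|G(\bx)\|.
\end{equation}
Thus $\bx$, $\bx^+$, and $J(\bx)$ lie in $\cU$. The average Hessian $B$ along the step satisfies $A^{-1}\preceq(1+\delta)B^{-1}$, so that
\[
\bxi^TM^{-1}\bxi=\|\bxi\|^2+\beta\,\by^TA^{-1}\by\le(\theta+1+\delta)\,\bs^T\bxi\le2\,\bs^T\bxi .
\]
Two applications of the Cauchy--Schwarz inequality give
\[
\|\bxi\|_-^2\le\|\bxi\|\,\|M^{-1/2}\bxi\|\le\sqrt{2\theta}\ \bs^T\bxi\le\sqrt{2\theta}\ \|\bs\|_+\|\bxi\|_- .
\]
By \eqref{base}, $\|\bs\|_+\le\|G(\bx)\|_++\|\bxi\|_-$. Since $\sqrt{2\theta}\le\frac12$, we conclude that $\|\bxi\|_-\le2\sqrt{2\theta}\,\|G(\bx)\|_+$.
\end{proof}

The following lemma is the core of the proof. In part (ii), the coefficient of $\eta$ tends to zero as $d$ grows. The large constant multiplies only $\eta^2$ and $\delta$, and it does not depend on $i$.

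\begin{lemma}\label{lem:comp}
For each $d\ge1$ there is a constant $C_{m,d}$, depending only on $m$ and $d$, with the following property. Let $0\le\eta\le1$, and consider a run of level $i+d$ from $\bx$ with $J_{i+d}(\bx)\in\cU$. Let $\bu_1=\bx,\bu_2,\dots,\bu_N$ be the starting points of its subruns of level $i$, and put $\bga=G_{i+d}(\bx)$ and $\Gamma=\|\bga\|_{+,i+d}$.
\begin{enumerate}
\item[(i)] If $j\le N$ and the first $j-1$ subruns are $\eta$-accurate, then
\[
\|\bu_j-\bx+(1-\pi_j)M_{i+d}^{-1}\,\bga\|_{-,i}\le C_{m,d}\,(\eta+\delta)\,\Gamma .
\]
If in addition $J_i(\bu_j)\in\cU$, then $\|G_i(\bu_j)-\omega\pi_j\,\bga\|_{-,i}\le C_{m,d}\,(\eta+\delta)\,\Gamma$.
\item[(ii)] If all $N$ subruns are $\eta$-accurate, then the whole run is $\eta'$-accurate with
\[
\eta'=C_m\,Q^{-d/4}\,\eta+C_{m,d}\,(\eta^2+\delta).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We drop the index $i$, and write $C$ for constants that depend only on $m$ and $d$.

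{\bf Part I: the recursion.} Let $\bo=J_{i+d}(\bx)$. The statement is invariant under translations, so we may choose the origin such that $\nabla f(\bo)=A\bo$. Then $\bx=(I+qTA)\bo$, and hence $\bga=M_{i+d}\,\bx$ and $M\bx=\omega\bga$. The point $\bv=(I+TA)\bo$ satisfies
\[
J(\bv)=\bo,\qquad G(\bv)=M\bv=\bga/q,\qquad \bx-\bv=(1-1/q)\,\bga .
\]
Note that $\|\bga\|_+\le\Gamma$. Put $\be(\bw)=G(\bw)-M\bw$. By \eqref{lin}, whenever $J(\bw)\in\cU$,
\begin{equation}\label{ew}
\|\be(\bw)\|_-\le\delta\,\|\bw-\bv\|_+,\qquad \|G(\bw)\|_+\le\Gamma+2\,\|\bw-\bv\|_+ .
\end{equation}

Let $\bz_j$ and $\bxi_j$ be the vectors \eqref{defect} of the $j$th subrun. This subrun ends at $\bz_j-G(\bz_j)$, where the gradient is $G(\bz_j)/T$. Therefore
\begin{equation}\label{rec1}
\bz_j=\bu_j-\psi\,G(\bu_j)+\bxi_j,\qquad \bu_{j+1}=\bz_j-(1+a_j)\,G(\bz_j).
\end{equation}
We extend \eqref{rec1} to $j=N$, and the definition of $\pi_j$ to $j=N+1$, by setting $a_N=-q$. Then $\bu_{N+1}$ is the vector $\bz$ of the whole run, and $\pi_{N+1}=\rho_{i+d}$. Since $\psi_{i+d}\,\bga=(1-\rho_{i+d})\,\bx$, the defect of the whole run is
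\[
\bxi=\bu_{N+1}-\pi_{N+1}\,\bx .
\]
Substituting $G(\bw)=M\bw+\be(\bw)$ in \eqref{rec1} and using $1-\psi M=(1+t)P$, we get
\begin{equation}\label{rec2}
\bu_{j+1}=(1-a_jt)P\,\bu_j+\frac{1-a_jt}{1+t}\,\big(\bxi_j-\psi\,\be(\bu_j)\big)-(1+a_j)\,\be(\bz_j).
\end{equation}
By Lemma~\ref{lem:rho}, all coefficients in \eqref{rec2} are bounded by $2q$ on $\lambda>0$.

{\bf Part II: a rough bound.} If the $l$th subrun is $\eta$-accurate, then \eqref{ew} applies to $\bu_l$ and $\bz_l$, and \eqref{rec1} gives
\[
\|\bz_l-\bu_l\|_+\le3\,\|G(\bu_l)\|_+,\qquad \|\bu_{l+1}-\bz_l\|_+\le(1+q)\,\|G(\bz_l)\|_+ .
\]
Suppose that this is the case for all $l<j$, where $j\le N+1$. Starting from $\|\bu_1-\bv\|_+\le\Gamma$, induction on $l$ yields $\|\bu_l-\bv\|_+\le C\Gamma$ for $l\le j$ and $\|\bz_l-\bv\|_+\le C\Gamma$ for $l<j$. Thus
\begin{equation}\label{rough}
\|\bxi_l\|_-\le C\eta\,\Gamma,\qquad \|\be(\bu_l)\|_-+\|\be(\bz_l)\|_-\le C\delta\,\Gamma\qquad(l<j).
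\end{equation}
Unrolling \eqref{rec2} now gives $\|\bu_j-\pi_j\bx\|_-\le C(\eta+\delta)\Gamma$. This is the first claim of (i), because $\bx=M_{i+d}^{-1}\bga$. The second claim follows from \eqref{ew} and
\[
G(\bu_j)-\omega\pi_j\bga=M(\bu_j-\pi_j\bx)+\be(\bu_j).
\]

{\bf Part III: the terms of first order in $\eta$.} When \eqref{rec2} is unrolled up to $\bu_{N+1}$, the coefficient of $\bxi_j$ is
\[
\frac{1-a_jt}{1+t}\prod_{l=j+1}^N\big[(1-a_lt)P\big]=\frac{1+qt}{1+t}\,\sigma_j=q\,\omega\,\sigma_j .
\]
By \eqref{rough}, we have $\bxi=q\sum_j\omega\sigma_j\,\bxi_j+\mathbf r$ with $\|\mathbf r\|_-\le C\delta\,\Gamma$. The norms of the two levels are related by
\[
\|\bw\|_{-,i+d}=\|\omega^{1/4}\bw\|_-\le\|\bw\|_-,\qquad \|\bw\|_+=\|\omega^{1/4}\bw\|_{+,i+d}.
\]
Together with part (i), this gives
\begin{align*}
\|\bxi\|_{-,i+d}&\le q\sum_{j=1}^N\sup_{\lambda>0}|\omega^{5/4}\sigma_j|\ \|\bxi_j\|_-+C\delta\,\Gamma,\\
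\|\bxi_j\|_-&\le\eta\,\|G(\bu_j)\|_+\le\eta\,\Big(\sup_{\lambda>0}|\omega^{5/4}\pi_j|+C(\eta+\delta)\Big)\,\Gamma .
\end{align*}
Lemma~\ref{lem:sens} and \eqref{smooth} now imply $\|\bxi\|_{-,i+d}\le\eta'\,\Gamma$. The end point of the run lies in $\cU$, since the last subrun is accurate.
\end{proof}

\subsection{Proof of the accelerated rate}
We now fix the constants, all of which depend only on $m$. Choose $d$ such that $C_mQ^{-d/4}\le\frac12$, and set
\[
K=\max\{1,\,C_m,\,C_{m,1},\dots,C_{m,d}\},\qquad
\eta=\frac1{40K^2},\qquad \delta_m=\eta^2,\qquad \theta_m=\frac{\eta^2}9 .
\]
From here on we take $\delta=\delta_m$ and $\theta=\theta_m$.

\begin{proposition}\label{prop:acc}
Every admissible run, of any level, is $\frac1{20}$-accurate.
\end{proposition}
\begin{proof}
We prove the following statement by induction on $i$. An admissible run of level $i$ is $2K\eta$-accurate, it is $\eta$-accurate if $d$ divides $i$, and all its subruns of lower levels are admissible. This suffices, because $2K\eta\le\frac1{20}$. The case $i=0$ is Lemma~\ref{lem:base}.

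Assume that the statement holds up to level $i$, and consider an admissible run of level $i+1$ from $\bx$. Let $\bga=G_{i+1}(\bx)$, and note that $J_{i+1}(\bx)\in\cU$. We first show that the $m$ subruns of level $i$ are admissible. For the first one, this follows from \eqref{Gfacts}. Suppose that the first $j-1$ are admissible, where $2\le j\le m$. They are then $2K\eta$-accurate. So Lemma~\ref{lem:comp}(i) applies with depth $1$, and its error bound is at most $K(2K\eta+\eta^2)\|\bga\|\le\frac1{12}\|\bga\|$.

At depth $1$ we have $\pi_j=\rho_i^{j-1}F_{j-1}(t)$. By Lemmas~\ref{lem:fejer} and \ref{lem:rho}, $|\pi_l|\le1$ and
\[
|\pi_l-\pi_{l+1}|\le1-P_i+h_l\,tP_i\le(1+h_l)\,t .
\]
Hence $|1-\pi_j|\le\min\{2,Qt\}\le3M_{i+1}$, which gives $\|\bu_j-\bx\|\le4\|\bga\|$. It follows that
\[
\|J_i(\bu_j)-\bx\|\le\|\bu_j-\bx\|+\|G_i(\bx)\|\le5\|\bga\|,
\]
so $J_i(\bu_j)\in\cU$. Next, $|\pi_j|\le\frac12$ for $t\ge1$, while $\omega\le(1+Q)/(2Q)\le\frac23$ for $t\le1$. Thus $|\omega\pi_j|\le\frac23$, and $\|G_i(\bu_j)\|\le(\frac23+\frac1{12})\|\bga\|=\frac34\|\bga\|$. Since $4+16\cdot\frac34=16$, we obtain $\cB_i(\bu_j)\subseteq\cB_{i+1}(\bx)\subseteq\cU$. So the $j$th subrun is admissible too.

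By the induction hypothesis, all subruns of all lower levels are now admissible. Let $i'$ be the largest multiple of $d$ with $i'\le i$. The subruns of level $i'$ are $\eta$-accurate, and we apply Lemma~\ref{lem:comp}(ii) with depth $d'=i+1-i'\le d$. It gives the accuracy
\[
\eta'\le C_mQ^{-d'/4}\,\eta+2K\eta^2\le\big(C_mQ^{-d'/4}+\tfrac12\big)\,\eta .
\]
This is at most $2K\eta$. It is at most $\eta$ if $d'=d$, that is, if $d$ divides $i+1$.
\end{proof}

A sweep therefore makes about as much progress as a proximal step with parameter $T_i$.

\begin{corollary}\label{cor}
An admissible run of level $i$ from $\bx$ to $\bx^+$ satisfies
\begin{equation}\label{progress}
T_i\,\|\nabla f(\bx^+)\|\le\tfrac{11}{10}\,\|G_i(\bx)\|,\qquad
T_i\,\big(f(\bx)-f(\bx^+)\big)\ge\tfrac34\,\|G_i(\bx)\|^2 .
\end{equation}
For $i=0$, this requires only convexity and \eqref{test}.
\end{corollary}
\begin{proof}
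Drop the index $i$, and let $\bga=G(\bx)$ and $\bo=J(\bx)$. By Proposition~\ref{prop:acc}, $\bz-\bx=-\psi\bga+\bxi$ with $\|\bxi\|\le\frac1{20}\|\bga\|$. By \eqref{lin}, the vector $G(\bz)$ differs from $\bga+M(\bz-\bx)$ by at most $3\delta\|\bga\|\le\frac1{20}\|\bga\|$. Since $\bo-\bx^+=\bx-\bz+G(\bz)-\bga$, we get
\begin{equation}\label{e12}
G(\bz)=\rho\,\bga+\be_1,\qquad \bo-\bx^+=(1-M)\psi\,\bga+\be_2,\qquad \|\be_1\|,\,\|\be_2\|\le\tfrac1{10}\|\bga\|.
\end{equation}
Here $G(\bz)=T\nabla f(\bx^+)$, and both $\rho$ and $(1-M)\psi$ take values in $[0,1]$. This gives the first inequality. For the second, we use convexity at $\bo$ and at $\bx^+$:
\[
T\,\big(f(\bx)-f(\bx^+)\big)\ge\bga^T(\bx-\bo)+G(\bz)^T(\bo-\bx^+)\ge\big(1-\tfrac2{10}-\tfrac1{100}\big)\|\bga\|^2 .
\]
For $i=0$ we have $\rho=1$ and $\psi=0$. Estimate \eqref{base} does not use Assumption~\ref{ass}, and it gives $\|\bz-\bx\|\le2\theta\|\bga\|$. So \eqref{e12} follows from the nonexpansiveness of $G$ and $J$.
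\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $m$ with $p_m<p$, and let $\delta=\delta_m$ and $\beta=\theta_m/L$. By \eqref{comp}, Assumption~\ref{ass} holds with $\cU=\R^n$ and $A=\nabla^2f(\bx^*)$. All base steps pass the test, so every run is admissible. Let $i$ be the smallest level with $T_i\ge3/\mu$. Then \eqref{progress} and \eqref{Gfacts} give
\[
\|\bx^+-\bx^*\|\le\frac{\|\nabla f(\bx^+)\|}\mu\le\frac{11}{10\,\mu T_i}\,\|\bx-\bx^*\|\le\tfrac12\,\|\bx-\bx^*\|.
\]
The list $\cS_i$ has fewer than $2\,(T_i/\beta)^{p_m}\le2\,(3Q\kappa/\theta_m)^{p_m}$ entries.
\end{proof}

\section{Generic convex functions}\label{sec:gen}
When the Hessians agree only on small balls, a long sweep may fail. Since $\cS_i$ is an initial segment of $\cS_{i+1}$, we can simply keep iterating and inspect the result each time a level is completed. Algorithm~\ref{alg} does this, and it returns to an earlier point when an inspection fails, as in the watchdog technique \cite{watchdog}. Its base stepsize follows the smallest BB2 value seen in the base steps, in the spirit of $\text{ABB}_{\min}$ \cite{fzz}.

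\begin{algorithm}[htb]
\caption{A restarted gradient method with sweeps}\label{alg}
{\bf Input}: function $f$, initial guess $\bx_0$, base stepsize $\beta_0>0$, odd $m\ge3$, safety factor $\theta$\\
{\bf Output}: approximate minimizer $\bx$\\[1mm]
\begin{tabular}{rl}
{\footnotesize 1}: & Set $\bx=\bx_0$ and $\beta=\beta_0$\\
{\footnotesize 2}: & Set $\bg=\nabla f(\bx)$; {\bf if} the stopping criterion holds, {\bf return}\\
& {\bf for} $i=0,1,\dots$\\
{\footnotesize 3}: & \quad Extend the run from $\bx$ to level $i$, with end point $\bx^{(i)}$ and gradient $\bg^{(i)}$\\
{\footnotesize 4}: & \quad {\bf if} a base step violates \eqref{test}, set $\beta=\frac12\theta\betab$ from that step, {\bf go to} 2\\
{\footnotesize 5}: & \quad {\bf if} $f(\bx^{(i)})>f(\bx)-\frac12T_i\|\bg^{(i)}\|^2$ or $\|\bg^{(i)}\|>2\|\bg\|$,\\
& \qquad replace $\bx$ by a point of $\bx^{(0)},\dots,\bx^{(i-1)}$ with the lowest $f$, {\bf go to} 2\\
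{\footnotesize 6}: & \quad {\bf if} $\|\bg^{(i)}\|\le\frac12\|\bg\|$, set $\bx=\bx^{(i)}$, {\bf go to} 2
\end{tabular}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Choose $m$ with $p_m<p$, and let $\theta=\theta_m$ and $\delta=\delta_m$. Below, $C$ denotes constants that depend only on $p$. An \emph{epoch} is the work between two visits to Line~2. We call it a \emph{rescaling}, a \emph{rejection}, or a \emph{success} according to whether it ends in Line~4, 5, or 6. Let $\Delta$ and $\Delta^+$ be the values of $f-f(\bx^*)$ before and after an epoch. We count only the epochs that start before the required accuracy is reached.

If \eqref{progress} holds at level $i$, then with \eqref{Gfacts} it implies
\begin{equation}\label{accept}
f(\bx)-f(\bx^{(i)})\ge\tfrac12\max\big\{T_i\|\bg^{(i)}\|^2,\ \|G_i(\bx)\|\,\|\bg^{(i)}\|\big\},\qquad \|\bg^{(i)}\|\le2\|\bg\|,
\end{equation}
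so that Line~5 is not triggered. In particular, there is no rejection at level $0$, and the algorithm is well defined. We always have $\Delta^+\le\Delta$. On the initial level set,
\[
f-f(\bx^*)\le R\,\|\nabla f\|,\qquad\text{and under \eqref{muL} also}\qquad 2\mu\,(f-f(\bx^*))\le\|\nabla f\|^2 .
\]

{\bf Part I: the cost of an epoch.} If an epoch continues beyond level $i$, then $\Delta\ge\frac18T_i\|\bg\|^2$. Hence $T_i\le T_*$, where $T_*=4/\mu$ in case (i) and $T_*=8R^2/\varepsilon$ in case (ii). An epoch therefore takes at most $1+2m\,(T_*/\beta)^{p_m}$ steps. Since $\betab\ge1/L$, we have $\beta\ge\theta/(2L)$ throughout, and the cost is at most $C(LT_*)^{p_m}$.

A rescaling occurs only if $\beta>\theta/L$, and it at least halves $\beta$. So there are at most $k_0$ rescalings. By summing a geometric series, they take at most $k_0+C(LT_*)^{p_m}$ steps in total.

{\bf Part II: every rejection makes progress.} Suppose that an epoch is rejected at level $i\ge1$. By \eqref{radius}, Assumption~\ref{ass} holds with $A=\nabla^2f(\bx)$ on the ball of radius $r$ around $\bx$. The run cannot be admissible, so $16\|G_i(\bx)\|>r$. In particular, $R\ge\|\bx-\bx^*\|>r/16$.

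Let $\ell<i$ be the largest level with $16\|G_\ell(\bx)\|\le r$, or $\ell=0$ if there is none. In both cases, \eqref{Gfacts} gives $\|G_\ell(\bx)\|\ge r/(16Q)$, and Corollary~\ref{cor} applies at level $\ell$. By \eqref{accept}, $f(\bx)-f(\bx^{(\ell)})\ge cr\,\|\bg^{(\ell)}\|$ with $c=1/(32Q)$. The function value at the new point is at most $f(\bx^{(\ell)})$, and therefore
\begin{equation}\label{rej}
\Delta\ge(1+cr/R)\,\Delta^+,\qquad\text{and under \eqref{muL} also}\qquad \Delta\ge\Delta^++cr\sqrt{\mu\Delta^+}.
\end{equation}

{\bf Part III: the number of epochs.} Initially $\Delta\le LR^2$. If any rejection occurs, then $r<16R$ and $cr/R\le1$.

In case (ii), the first inequality in \eqref{rej} allows at most $C(R/r)\log(2LR^2/\varepsilon)$ rejections. In case (i), it allows at most $C(R/r)\log(2\kappa)$ rejections with $\Delta>\mu R^2$. For the other rejections, put $w=\sqrt{\Delta/\mu}\le R$ and $w_+=\sqrt{\Delta^+/\mu}$. Then $w\ge\|\bx-\bx^*\|/\sqrt2>r/23$ and $w^2\ge w_+^2+cr\,w_+$. If $w_+\le w/2$, we get $w-w_+\ge r/46$. Otherwise $w-w_+\ge cr\,w_+/(w+w_+)\ge cr/3$. So there are at most $CR/r$ of these rejections.

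A rescaling leaves $\|\bg\|$ unchanged, a rejection at most doubles it, and a success at least halves it. In case (i), the number of successes thus exceeds the number of rejections by at most $1+\log_2(1/\tol)$. In case (ii) the excess is at most $1+\log_2(LR^2/\varepsilon)$, because $\|\bg_0\|\le LR$ and $\|\bg\|>\varepsilon/R$.

We multiply these counts by the cost from Part~I. Since $p_m<p$, the factors $\log(2\kappa)$ and $\log(2LR^2/\varepsilon)$ can be absorbed in the powers. This proves (ii) and the first bound in (i).

{\bf Part IV: the bound without $r$.} Assume \eqref{muL}. In a rejection or success, let $\ell$ be the last level that passed the inspection in Line~5. The epoch takes at most $2m^{\ell+1}$ steps, and $\Delta\ge(1+\mu T_\ell)\,\Delta^+$. We have $\mu T_\ell\le4Q$, by Part~I if $\ell\ge1$ and by \eqref{test} if $\ell=0$. Also, $\mu T_\ell\ge\theta m^\ell/(2\kappa)$. So the number of steps is at most $C\kappa\log(\Delta/\Delta^+)$.

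The stopping criterion holds as soon as $\Delta$ has dropped by the factor $\tol^2/\kappa$. We sum over all rejections and successes except the last one, which is bounded by Part~I. This gives the second bound in (i).
\end{proof}

\section{Conclusions}\label{sec:concl}
Sweeping the spectrum does not require a constant Hessian, or even constant eigenvectors. For every $p>\frac12$, the gradient method attains the order $\kappa^p$ under a relative Hessian variation $\delta$ that depends only on $p$. For other twice continuously differentiable functions satisfying \eqref{muL}, the restarted method attains the same order with the extra term $R/r$.

The proof reads a sweep as an inexact proximal step for a negative target, and passes through a geometric sequence of such targets. The nonlinearity does not grow from one Moreau envelope to the next, while the defects inherited from lower levels are damped.

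These are complexity results. The constants $\delta_m$ and $\theta_m$ delivered by the proof are very small, the constants $C$ are correspondingly large, and we have not tested the method numerically. The theorems concern the sweeps \eqref{sweep}, and do not assert acceleration for the classical BB rules or their adaptive variants. It remains open whether the exponent $\frac12$ itself can be attained for a fixed $\delta>0$.

\end{document}
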